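# Partitioning for Parallel Matrix-Matrix Multiplication with Two Heterogeneous Processors: The Optimal Solution Without the Owner-Computes Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—DeFlumere, Lastovetsky and Becker showed that, for two processors of speed ratio $r:1$, the optimal partition for multiplying square matrices is a Straight-Line or a Square-Corner. Their model has each element of the result computed entirely by its owner. We determine how far the communication volume falls when this rule is removed. We keep the classical algorithm, and each processor still performs a share of the products, and owns a share of each matrix, proportional to its speed. Messages are matrix elements or partial sums, and latency is ignored.

Our main result concerns parallel communication, whose cost is the larger of the two one-way volumes. We prove a lower bound for every assignment of the $N^3$ products, and match it to leading order with one of four shapes. The Straight-Line is optimal exactly when $r\le\sqrt2$, and the original Square-Corner only when $r=3$. For $\sqrt2<r<r_1\approx1.76$, no optimal partition gives either processor a box of products. For large $r$ the volume falls from order $r^{-1/2}N^2$ to order $r^{-2/3}N^2$. The bound is attained as communication time by a single multiplication when $r\le r_2\approx10.44$, and per multiplication in a long sequence for every $r$.

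**Keywords**—Parallel Matrix Multiplication; Matrix Partitioning; Heterogeneous Computing; Communication Lower Bounds

## I. Introduction

Parallel Matrix-Matrix Multiplication (MMM) on heterogeneous processors is usually partitioned by dividing the result matrix among the processors. DeFlumere, Lastovetsky and Becker [1] asked which shape of division is best and answered the question for two processors. The Straight-Line gives the slower processor a band of rows. The Square-Corner, introduced in [2], gives it a square. The square is better for $r>3$ when the processors take turns to send, and for $r>2$ when they send simultaneously. Later work on more processors is surveyed in [3].

The theorems of [1] assume the *owner-computes rule*: all $N$ products contributing to an element of $C$ are formed by its owner. Without this rule, the object to be partitioned is the cube of $N^3$ products. Beaumont, Eyraud-Dubois and Lambert [4] give an approximation algorithm for partitioning this cube, with total volume as the objective. Partitions into layers are studied in [5]. Lower bounds for classical MMM [6], [7] apply the Loomis–Whitney inequality to the work of one processor. With two processors, a set and its complement must be controlled together. Kopparty and Vishvajeet [8] do this for a different objective, the largest projection of either part.

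For serial communication, the exact answer follows from an isoperimetric inequality of Bollobás and Leader [9], and we record it as a consequence of their work. That inequality does not settle parallel communication. Inputs travel from their owner and partial sums travel towards their owner, so the three matrices load the two directions differently. A partition with a larger total can be better because it is more evenly balanced. We know of no earlier solution to this problem.

This paper makes three contributions. First, we find the optimal cost of parallel communication for every speed ratio, among load-balanced classical algorithms. Second, we show that a new shape, the Notched-Line, beats every box over an interval of ratios. Third, we give schedules that turn the volumes into communication times while keeping the computation balanced.

Section II sets out the model. Sections III and IV treat serial and parallel communication. Section V gives the schedules, Section VI compares the costs, and Section VII concludes.

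## II. Theoretical Results

### A. Mathematical Model

We make the following assumptions.

1) The matrices $A$, $B$ and $C=AB$ are $N\times N$. Processor P is faster than Processor Q by the ratio $r:1$, with $r\ge1$. We write $\alpha=1/(r+1)\le\frac12$ and $z=\sqrt\alpha$, and assume that $\alpha N^2$ is an integer.
2) For each matrix $X$, Q owns a set $S_X$ of $\alpha N^2$ elements and P owns the rest. Inputs start only at their owners, and each element of $C$ must finish at its owner.
3) Each product $A[i,k]B[k,j]$ is computed exactly once, and Q computes $\alpha N^3$ of them.
4) Each word sent is an element of $A$ or $B$, or a sum of products contributing to one element of $C$. It takes time $\beta$ in either direction, and latency is ignored.

Our lower bounds allow $S_A,S_B,S_C$ to differ. Our constructions use one set $S$ for all three, as in [1]. Volumes are measured in units of $N^2$ words, and constants in $O(\cdot)$ may depend on $r$.

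### B. Partition Metrics

Let $W$ be the set of triples $(i,k,j)$ computed by Q. Each matrix element takes part in one axis-parallel *line* of $N$ products. For a matrix $X$, let $\Pi_X$ be the set of elements whose line meets $W$, and $\Phi_X$ the set whose line lies inside $W$. Their densities $p_X$ and $f_X$ satisfy $f_X\le\alpha\le p_X$. Define

$$u=p_A+p_B-f_C-\alpha,\qquad v=p_C-f_A-f_B+\alpha. \tag{1}$$

Both quantities are unchanged by exchanging $i$ with $j$, which exchanges $A$ with $B$.

**Theorem 2.1 (Volumes):** P must send volume at least $u$, and Q must send volume at least $v$. These volumes suffice if $\Phi_X\subseteq S_X\subseteq\Pi_X$ for all three matrices.

*Proof:* For $X=A,B$, P must send $\Pi_X\setminus S_X$ and Q must send $S_X\setminus\Phi_X$. For $C$, Q must send a partial sum for each element of $\Pi_C\setminus S_C$, and P for each element of $S_C\setminus\Phi_C$. Nothing else is needed. The sets $\Pi_X\setminus S_X$ and $S_X\setminus\Phi_X$ have densities at least $p_X-\alpha$ and $\alpha-f_X$, with equality under the stated inclusions. ∎

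In particular, $u+v=\sum_X(p_X-f_X)$ counts the *dirty* lines, those shared by both processors.

We describe shapes in the unit cube. Each has the form $\{i\le a\}\times Z$, with $a<1$ and $Z$ a union of at most two rectangles. To obtain an actual partition, round $Z$ to the grid and fill successive layers $i=1,2,\dots$ with it until Q has exactly $\alpha N^3$ products. Then round $S$ and adjust $O(N)$ elements to give it the correct size. The volumes change by $O(1/N)$.

### C. Slices

Like Bollobás and Leader [9], we cut the cube into slices and use concavity between the extreme slice densities. Here we must also keep the two directions of communication apart.

Fix a matrix $X$ and cut $W$ into $N$ slices perpendicular to the lines of $X$. Each slice is a subset of $X$ lying between $\Phi_X$ and $\Pi_X$. Its density $m$ therefore lies between $L=f_X$ and $M=p_X$, and the mean of $m$ is $\alpha$. A bar will denote the mean over slices.

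Let $h$ and $\ell$ be the fractions of rows and columns that a slice meets. Let $h^\circ$ and $\ell^\circ$ be the fractions that it fills. Put

$$U=h-\ell^\circ,\qquad V=\ell-h^\circ.$$

There are four types of slice.

| Type | Full row | Full column | $U$ | $V$ | Inequalities |
|---|---|---|---|---|---|
| corner | no | no | $h$ | $\ell$ | $UV\ge m$ |
| row | yes | no | $h$ | $1-h^\circ$ | $U\ge m,\ V\ge1-m$ |
| column | no | yes | $1-\ell^\circ$ | $\ell$ | $U\ge1-m,\ V\ge m$ |
| cross | yes | yes | $1-\ell^\circ$ | $1-h^\circ$ | $UV\ge1-m$ |

The last inequality holds because the complement of a slice avoids its full rows and columns. In every case

$$U+V\ge\phi(m):=\min\{2\sqrt m,\ 1,\ 2\sqrt{1-m}\},$$

and $\phi$ is concave. The rows and columns of the slices are the lines of the other two matrices, so for every $X$,

$$u+v\ge M-L+\overline{\phi(m)}. \tag{2}$$

When $X=B$, rows correspond to elements of $A$ and columns to elements of $C$. Then (1) becomes

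$$u=M-\alpha+\overline U,\qquad v=\alpha-L+\overline V. \tag{3}$$

**Theorem 2.2 (Moderate Projection):** If some matrix has $\frac14\le M\le\frac34$ and $\sqrt L\le1-z$, then $u+v\ge2z$.

*Proof:* Put $q=\sqrt L$ and $D=M-L$. Since $q\le z$ and $q\le1-z$, we have $q\le\frac12$. If $D=0$ then $\alpha=\frac14$, and (2) gives the claim. Otherwise $\phi(L)=2q$ and $\phi(M)=1$, so concavity gives

$$u+v\ge D+2q+\frac{(1-2q)(\alpha-q^2)}{D}\ge2q+2\sqrt{(1-2q)(z+q)(z-q)}.$$

Now $(1-2q)(z+q)-(z-q)=2q(1-z-q)\ge0$. Hence the square root is at least $z-q$. ∎

## III. Serial Communication

With serial communication the cost is the sum of the two volumes. We use the following case of the Bollobás–Leader inequality [9]: a set of $\alpha N^3$ points in the grid $[N]^3$, with $\alpha\le\frac12$, is joined to its complement by at least $N^2\min\{1,2\alpha^{1/2},3\alpha^{2/3}\}$ edges.

**Theorem 3.1 (Serial; a consequence of [9]):** Every partition satisfies

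$$u+v\ge\min\{1,\ 2\alpha^{1/2},\ 3\alpha^{2/3}\}.$$

Up to $O(1/N)$, this is attained by the Straight-Line for $r\le3$, the Square-Corner for $3\le r\le665/64$, and a corner cube for $r\ge665/64$.

*Proof:* Apply the standard compression, which plays the role of the push in [1]: in every line of one direction, move the points of $W$ to the start. These lines remain clean or dirty as before.

Consider a plane in which the compressed lines hold $n_1,\dots,n_N$ points. Afterwards, exactly $\max n_t-\min n_t$ of the perpendicular lines in this plane are dirty. Beforehand, at least $\max n_t$ of them met $W$ and at most $\min n_t$ lay inside it. Thus $u+v$ does not increase.

Repeated compression ends in a down-set. There each dirty line contains exactly one boundary edge and each clean line contains none, so [9] applies. The three shapes attain the three terms. For the cube of side $\alpha^{1/3}$, take $S=[0,z]^2$. ∎

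## IV. Parallel Communication

With parallel communication the cost is the larger of the two volumes, as in equation (5) of [1]. The Straight-Line costs $1-\alpha$, and the Square-Corner costs $\max\{2\alpha,\,2z-2\alpha\}$.

Let $x\in(0,1)$ be the unique root of $x^3=2\alpha(1-x)$, and define

$$\kappa=x^2+\alpha=\frac{2\alpha}{x}-\alpha,$$

$$g(m)=\frac m2+\sqrt{\Big(\frac m2-\alpha\Big)^2+\frac{\alpha^2(1-m)}{m^2}},\qquad \nu=\min_{3/4\le m\le1}g(m).$$

Thus $g=g(m)$ is the larger root of

$$(g-\alpha)(g+\alpha-m)=\frac{\alpha^2(1-m)}{m^2}. \tag{4}$$

Note that $g(m)\ge m-\alpha$ and $\nu\le g(1)=1-\alpha$.

**Theorem 4.1 (Arbitrary Partition):** Under Assumptions 1–4, every partition has parallel communication cost at least

$$G=\min\{\kappa,\ \sqrt\alpha,\ \nu\}.$$

Some partition with $S_A=S_B=S_C$ has cost $G+O(1/N)$.

This is our main theorem. Theorem 4.2 proves the upper bound, and Theorems 4.3 and 4.4 prove the lower bound. Theorem 4.5 then identifies the best shape for each ratio.

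### A. The Four Shapes

**Theorem 4.2 (Constructions):** One of the following shapes has $\max(u,v)=G$ and admits a common set $S$ satisfying the inclusions of Theorem 2.1.

| Shape | Products of Q | Cost |
|---|---|---|
| Straight-Line | $i\le\alpha$ | $1-\alpha$ |
| Notched-Line | $i\le a$, and ($k\le b$ or $j\le c$) | $\nu$ |
| Turned Square-Corner | $i\le z,\ k\le z$ | $z$ |
| Cuboid-Corner | $i\le x,\ k\le\alpha/x^2,\ j\le x$ | $\kappa$ |

*Proof:* For the Straight-Line, take $S=[0,\alpha]\times[0,1]$. Then $u=1-\alpha$ and $v=\alpha$.

For the Turned Square-Corner, take $S=[0,z]^2$. We have $p_A=f_A=\alpha$, $p_B=p_C=z$ and $f_B=f_C=0$, so $u=v=z$. This is the data layout of [1], used with the familiar stationary-$A$ form of MMM [10].

Substituting $\alpha=x^3/(2-2x)$ shows that

$$\kappa\le z\iff x^3-4x^2+6x-2\le0. \tag{5}$$

The cubic is increasing and is positive at $\frac12$. So the Cuboid-Corner is needed only when $x<\frac12$. Its depth $d=\alpha/x^2=x/(2-2x)$ then satisfies $x^2\le d\le x$. Hence $z\le d$, and $S=[0,z]^2$ lies in all three projections. No line is full, so $u=2xd-\alpha=\kappa$ and $v=x^2+\alpha=\kappa$.

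The remaining case is $\nu<\min\{z,1-\alpha\}$. Since $\nu\ge\frac34-\alpha$, this forces $\alpha>\frac14$. Let $m<1$ attain $\nu$, and set

$$\delta=1-m,\qquad a=\frac\alpha m,\qquad s=\frac{\nu+\alpha-m}{a},\qquad t=\frac{\nu-\alpha}{a}.$$

By (4), $s,t>0$ and $st=\delta\le\frac14$. The inequality $\nu<1-\alpha$ gives $as<st$, so $t>a$ and $s<\delta/a<1$. Also $at<z-\alpha<\alpha$, so $t<1$.

Put $b=1-t$ and $c=1-s$. The Notched-Line is a band of height $a$ from which an $a\times t\times s$ box has been removed. Its volume is $am=\alpha$, and

$$p_A=p_C=a,\qquad p_B=m,\qquad f_A=ab,\qquad f_B=0,\qquad f_C=ac.$$

Therefore $u=m-\alpha+as=\nu$ and $v=\alpha+at=\nu$.

It remains to find $S$ of area $\alpha$ with

$$[0,a]\times[0,\max(b,c)]\subseteq S\subseteq([0,a]\times[0,1])\cap\Pi_B,$$

where $\Pi_B$ consists of the rows up to $b$ and the columns up to $c$. If $t\le\frac12$, then $a<t\le b$, and $S=[0,a]\times[0,m]$ works. If $t>\frac12$, then $s<\frac12$ and $b<c$. The left set then has area $ac\le\alpha$ and lies in the right set. The right set has area $ac+\min(a,b)s\ge ac+abs=\alpha$. So adding one rectangle to the left set gives $S$. ∎

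### B. Large Ratios

**Theorem 4.3 (Lower Bound for $r\ge3$):** If $\alpha\le\frac14$, then $\max(u,v)\ge G$.

*Proof:* Suppose $u,v<G$, so that $u+v<2z$. By symmetry assume $p_B\le p_A$, and slice with $X=B$. Since $f_C\le\alpha$, equation (1) gives $u\ge2M-2\alpha$. Hence

$$M<G/2+\alpha\le\tfrac12. \tag{6}$$

Theorem 2.2 now forces $M<\frac14$.

Put $y=\sqrt M$ and $q=\sqrt L$, so that $q\le z\le y$. By concavity,

$$\overline{\sqrt m}\ge\sigma:=\frac{\alpha+yq}{y+q},$$

and (2) gives $u+v\ge y^2-q^2+2\sigma$. If $2(y-z)<yz$, then

$$z-\sigma=\frac{(z-q)(y-z)}{y+q}\le\frac{(y-q)z}{2}\le\frac{y^2-q^2}{2}.$$

This would give $u+v\ge2z$. Therefore $2(y-z)\ge yz$, and

$$\sigma-\frac\alpha y=\frac{q(y^2-z^2)}{y(y+q)}\ge\frac{q(y-z)}{y}\ge\frac{q^2}{2}. \tag{7}$$

It follows that $2z>u+v\ge y^2+2\alpha/y\ge3\alpha^{2/3}$. Thus $\alpha<64/729$, which implies $x<0.458$.

We now weight the two directions. Let $\lambda^2=2(1-x)=x^3/\alpha$, so $\lambda>1$. By (6) and $G\le\kappa$,

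$$(1+\lambda)^2M\le2(1+\lambda^2)M<(3-2x)(x^2+3\alpha)=\frac{x^2(2+x)(3-2x)}{2(1-x)}<1.$$

The last step holds because the fraction increases with $x$ and is below $0.992$ at $x=0.458$.

We claim that every slice satisfies $\lambda^2U+V\ge2\lambda\sqrt m$. For corner and cross slices this follows from the AM–GM inequality and $m<\frac12$. For row slices,

$$\lambda^2m+1-m-2\lambda\sqrt m=(1-\lambda\sqrt m)^2-m\ge0,$$

because $(1+\lambda)\sqrt m<1$. For column slices, $\lambda^2(1-m)+m\ge\lambda^2m+1-m$, so the same bound applies.

Using (3), then (7), then AM–GM, we obtain

$$\begin{aligned}
\lambda^2u+v&\ge\lambda^2y^2+2\lambda\sigma-q^2+(1-\lambda^2)\alpha\\
&\ge\lambda^2y^2+2\lambda\alpha/y+(1-\lambda^2)\alpha\\
&\ge3x^2+(1-\lambda^2)\alpha.
\end{aligned}$$

The last expression equals $\lambda^2(2\alpha/x-\alpha)+(x^2+\alpha)=(\lambda^2+1)\kappa$. This contradicts $u,v<G\le\kappa$. ∎

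### C. Small Ratios

**Theorem 4.4 (Lower Bound for $r\le3$):** If $\frac14\le\alpha\le\frac12$, then $\max(u,v)\ge G$.

*Proof:* Suppose $u,v<G$, and let $\gamma=(\sqrt5-1)/2$. We have $G\le\min\{z,1-\alpha\}$, and these two terms cross at $z=\gamma$. Consequently

$$\tfrac12<G\le\gamma,\qquad G-\alpha\le\tfrac14,\qquad G+\tfrac\alpha3\le\gamma+\tfrac{\gamma^2}{3}<\tfrac34. \tag{8}$$

The first inequality comes from Theorem 3.1, since $2G>u+v\ge1$.

*Step 1: some $p_X$ exceeds $\frac34$.* Suppose not. Slice with the matrix maximizing $M-L$, so that $M-L\ge(u+v)/3$. By Theorem 2.2, $q=\sqrt L>1-z$. We claim that

$$\overline{\phi(m)}\ge J:=1-(2z-1)\big(\tfrac32-2z^2\big).$$

If $q\ge\frac12$, then $\phi=1$ on all slices and the claim holds. Otherwise concavity gives

$$\overline{\phi(m)}\ge1-(1-2q)\frac{M-\alpha}{M-L}.$$

Here $1-2q<2z-1$, and the fraction is at most $(\frac34-\alpha)/(\frac34-L)\le\frac32-2\alpha$. This proves the claim, and (2) gives $u+v\ge\frac32J$.

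For $z\ge\gamma$, the inequality $J\ge\frac43(1-z^2)$ is equivalent to $12z^2+4z\ge7$, which holds. On $[\frac12,\gamma]$, the function $\frac43z-J$ has derivative $\frac{13}{3}+4z-12z^2>0$, and it is nonpositive at $\gamma$. Hence $J\ge\frac43G$ in both ranges. This gives $u+v\ge2G$, a contradiction.

*Step 2: $p_C\le\frac34$.* Otherwise slice with $X=C$ and write $M=1-d^2$, where $0\le d<\frac12$. By (1),

$$v=M-\alpha+\overline{2m-h^\circ-\ell^\circ}.$$

Every slice satisfies $2m-h^\circ-\ell^\circ\ge2dm/(1+d)$. For a slice that is not a cross, this follows from $h^\circ+\ell^\circ\le m$. For a cross, put $e=\sqrt{1-m}\ge d$. Then $(1-h^\circ)(1-\ell^\circ)\ge e^2$, so $h^\circ+\ell^\circ\le2-2e$ and

$$2m-h^\circ-\ell^\circ\ge2e(1-e)=\frac{2em}{1+e}\ge\frac{2dm}{1+d}.$$

Therefore

$$v\ge1-d^2-\alpha+\frac{2\alpha d}{1+d}.$$

The right side is concave in $d$. It equals $1-\alpha$ at $d=0$ and $\frac34-\frac\alpha3$ at $d=\frac12$. Both values are at least $G$, a contradiction.

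By symmetry we may now assume $p_B>\frac34$. For the rest of the proof we slice with $X=B$, and put

$$\delta=1-M<\tfrac14,\qquad\rho=\frac{G+\alpha-M}{\alpha},\qquad\tau=\max\Big\{\frac{G-\alpha}{\alpha},\frac13\Big\}.$$

By (3) and $G\le1-\alpha$, our supposition gives

$$0\le\overline U<\rho\alpha\le\delta,\qquad\overline V<\tau\alpha+L. \tag{9}$$

By (8), $\rho<\frac23\le2\tau$.

*Step 3: $L<\frac1{12}$.* A slice with no full column has $U=h\ge m$. A slice with a full column has $U=1-\ell^\circ\ge1-m$. So $U\ge\min\{L,\delta\}$ for every slice, and (9) forces $L<\delta$.

Hence $\phi(m)\ge2\sqrt L$ on every slice, and (2) gives $u+v\ge\frac34-L+2\sqrt L$. If $L\ge\frac1{12}$, this is at least $\frac23+\frac1{\sqrt3}>1.24>2\gamma$, a contradiction.

*Step 4: every slice with a full row has $V\ge\tau M$.* We first show that

$$\rho\tau M^2\le\delta. \tag{10}$$

If $\tau=(G-\alpha)/\alpha$, this follows from $G\le g(M)$ and (4), since $G-\alpha$ and $G+\alpha-M$ are positive. Otherwise $\alpha>\frac34G>\frac38$, and (9) gives $\rho\tau\le\delta/(3\alpha)\le\delta$.

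Let $s$ and $t$ be the fractions of columns and rows, respectively, that $\Pi_B$ does not fill. Then $st\ge\delta$. Every slice lies in $\Pi_B$. So a slice with a full column has $U\ge s$, and a slice with a full row has $V\ge t$.

Slices with no full column have $U\ge m$. Thus $U\ge m\min\{1,s/M\}$ for all slices. Averaging and using (9) gives $s<\rho M$. By (10), $t>\delta/(\rho M)\ge\tau M$, as required.

*Step 5: the contradiction.* Put

$$\theta=\tau+\frac\rho2,\qquad\eta=\frac{L}{M-\alpha}.$$

Step 3 and $M-\alpha>\frac14$ give $\eta<\frac13\le\tau$. Also $\theta\le1$. This is clear when $\tau=\frac13$. Otherwise it is equivalent to $3(G-\alpha)\le M$, which follows from (8).

We claim that every slice satisfies

$$V+\frac U2\ge\theta m+\eta(M-m). \tag{11}$$

- *Cross.* By (10), $UV\ge\delta\ge\rho\tau M^2$, so $V+U/2\ge V+\rho\tau M^2/(2V)$. Since $\rho\le2\tau$, the right side increases with $V$ for $V\ge\tau M$. By Step 4 it is at least $\theta M$, and $\theta\ge\eta$.
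- *Row.* By Step 4, $V+U/2\ge\tau M+m/2\ge\theta m+\tau(M-m)$.
- *Column.* We have $V+U/2\ge m+(1-m)/2$, while $\theta\le1$ and $\eta<\frac12$.
- *Corner.* We have $V+U/2\ge\sqrt{2m}$. By concavity it suffices to check $\sqrt{2m}\ge m+\eta(M-m)$ at $m=M$ and $m=L$. The first case is clear. In the second, $M/(M-\alpha)\le3$, so the right side is at most $4L$. Finally $4L\le\sqrt{2L}$, because $L<\frac18$.

Averaging (11) gives

$$\overline V+\frac{\overline U}{2}\ge\tau\alpha+\frac{\rho\alpha}{2}+L,$$

which contradicts (9). ∎

Together with Theorem 2.1, this completes the proof of Theorem 4.1.

### D. The Optimal Shape for Each Ratio

Call a set of products a *box* if it is a Cartesian product of three sets of indices. Optimality below is understood up to $O(1/N)$.

**Theorem 4.5 (Parallel):** There are constants $r_1\approx1.764$ and $r_2\approx10.44$ for which the following shapes are optimal.

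| Ratio | Shape | Cost |
|---|---|---|
| $1\le r\le\sqrt2$ | Straight-Line | $1-\alpha$ |
| $\sqrt2<r<r_1$ | Notched-Line | $\nu$ |
| $r_1\le r\le r_2$ | Turned Square-Corner | $\sqrt\alpha$ |
| $r>r_2$ | Cuboid-Corner | $\kappa$ |

The Straight-Line is optimal only for $r\le\sqrt2$, and the Square-Corner of [1] only for $r=3$. For $\sqrt2<r<r_1$, neither processor computes a box in an optimal partition.

*Proof:* By (4), for $m<1$ we have $g(m)\ge1-\alpha$ exactly when $(1-2\alpha)m^2\le\alpha^2$. Thus $\nu=1-\alpha$ exactly when $\alpha\ge\sqrt2-1$, that is, when $r\le\sqrt2$.

Again by (4), $g(m)<z$ is equivalent to

$$\frac{1+m}{z^2}-\frac m{z^3}-1>\frac{1-m}{m^2}.$$

For $m\ge\frac34$, the left side increases with $z$ up to at least $z=\frac9{14}>\gamma$. For $z>\gamma$ we have $\nu\le1-\alpha<z$, and for $z\le\frac12$ we have $\nu\ge z$. So there is a single threshold $\alpha_1\in[\frac14,\gamma^2]$ above which $\nu<z$. Numerically, $\alpha_1\approx0.3618$.

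By (5), $\kappa<z$ exactly when $x$ is below the root $0.4563\ldots$ of the cubic, corresponding to $\alpha_2\approx0.0874$. Setting $r_1=1/\alpha_1-1$ and $r_2=1/\alpha_2-1$ gives the table.

The Square-Corner costs $\max\{2\alpha,2z-2\alpha\}\ge z$, with equality only at $\alpha=\frac14$. There $G=z$.

Finally, let $W$ be a box of any density $\omega\in(0,1)$. If $f_A=f_B=0$, then $v\ge2\omega$. Otherwise, by symmetry, $W$ contains the whole range of $j$. If it also contains the whole range of another index, its cost is $\max\{\omega,1-\omega\}$. If it does not, then $uv=\omega$, and its cost is at least $\sqrt\omega$.

Complementing $W$ exchanges $u$ and $v$. Taking $\omega=\alpha$ or $\omega=1-\alpha$, and using $\alpha>\frac14$, we find that a box for either processor costs at least $\min\{z,1-\alpha\}$. This exceeds $\nu$ when $\sqrt2<r<r_1$. ∎

## V. Parallel Communication with Barriers

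Partial sums cannot be sent before they are computed, so a bound on volume does not by itself give a schedule. We consider schedules that alternate rounds of parallel communication with phases of computation, separated by barriers. A round takes $\beta$ times the larger of its two word counts. Call a schedule *balanced* if its computation phases take $1+O(1/N)$ times the perfectly load-balanced time.

**Theorem 5.1 (Schedules):** Every schedule for one multiplication spends at least $\beta GN^2$ in communication. For $r\le r_2$, a balanced schedule spends $\beta GN^2+O(\beta N)$. For every $r$, a sequence of $n$ independent multiplications has a balanced schedule spending at most $(n+1)(\beta GN^2+O(\beta N))$.

*Proof:* The lower bound is Theorem 4.1. For a sequence, let each round carry the inputs of one multiplication and the partial sums of the previous one. Each of the $n+1$ rounds then has cost at most $G+O(1/N)$.

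For a single multiplication we treat the exact shapes. The $O(N)$ words affected by rounding can be sent in extra rounds at the start and the end. The Straight-Line has no partial sums and needs just one round.

*Turned Square-Corner.* Compute one column $j$ per phase, so that Q performs a fraction $\alpha$ of each phase. For $j\le zN$, Q sends $zN$ elements of column $j$ of $B$, and P sends $zN$ partial sums of column $j$ of $C$. For $j>zN$, the senders are reversed. Send column $j+1$ of $B$ together with the sums for column $j$. All but three rounds carry $zN$ words each way, and those three carry at most $2zN$.

*Notched-Line.* We use the notation of Theorem 4.2 and two rounds, of lengths $\nu-as$ and $as$. The partial sums travel in the second round. They have volume $a-\alpha=a\delta$ from Q and $\alpha-ac=abs$ from P, and both are at most $as$.

To form these sums, Q needs from P only elements $B[k,j]$ with $k\le b$ and $j>c$, of volume at most $bs$. P needs from Q only the elements of $A$ in $S\setminus\Phi_A$, of volume $\alpha-ab\le at$. Both fit in the first round. Indeed, $t>a$ and $\delta\le\frac14<\alpha$ give

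$$bs=\frac{\delta(1-t)}{t}\le\frac{\delta(m-\alpha)}{\alpha}\le m-\alpha=\nu-as,$$

and $at+as=2\nu-m\le\nu$. The remaining inputs fill the unused capacity of the two rounds.

Between the rounds, each processor must perform $ab\delta N^3$ products to form its partial sums. To balance this phase, P also performs $(r-1)ab\delta N^3$ products with $i,k>a$, whose operands it owns. There are enough of these, because $r<3$, $b<1-a$ and $a\le\frac23$ give

$$(r-1)ab\delta\le\tfrac12a(1-a)\le(1-a)^2.$$

The rest of the work follows the second round and is therefore balanced too. ∎

## VI. Numerical Comparison

The following costs, in units of $N^2$ words, are computed from the formulas above. They are not measurements.

| $r$ | Optimum of [1] | Optimum $G$ | Shape attaining $G$ |
|---|---|---|---|
| 1 | 0.500 | 0.500 | Straight-Line |
| 1.7 | 0.630 | 0.602 | Notched-Line |
| 2 | 0.667 | 0.577 | Turned Square-Corner |
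| 3 | 0.500 | 0.500 | Either Square-Corner |
| 8 | 0.444 | 0.333 | Turned Square-Corner |
| 25 | 0.315 | 0.172 | Cuboid-Corner |
| 100 | 0.179 | 0.071 | Cuboid-Corner |

As $r\to\infty$, we have $G\sim(2/r)^{2/3}$, while the optimum of [1] is asymptotic to $2r^{-1/2}$. The ratio between them grows as $2^{1/3}r^{1/6}$.

## VII. Conclusions and Future Work

We have found, to leading order, the least parallel communication volume for load-balanced classical MMM on two processors. The shapes of [1] remain optimal for $r\le\sqrt2$ and at $r=3$. At every other ratio, the owner-computes rule increases the cost. For $r\ge r_1$, the optimum keeps the Square-Corner data layout and changes only where the products are computed. For $\sqrt2<r<r_1$, it requires a partition in which neither processor has a box.

For a single multiplication with $r>r_2$, Theorem 5.1 determines the communication time only to within a factor of two. The exact constant, which must account for inputs arriving before partial sums leave, remains open. Our bounds also leave out latency, limited memory, non-classical algorithms, and three or more processors.
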